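\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{{\rm E}}
\newcommand{\EE}{\mathcal E}
\newcommand{\J}{\mathcal J}
\newcommand{\Js}{\mathcal J_{\rm sc}}
\newcommand{\Cp}{\operatorname{Cap}}
\newcommand{\Ent}{\operatorname{Ent}}

\title{Discrete information distances and the targets they control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stein's discrete density approach attaches several Fisher information distances to a
target distribution. For every target on an interval of integers we determine, up to
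absolute factors, the best constants with which these functionals dominate the squared
total variation distance, the squared Hellinger distance and the relative entropy. For
targets with support $\N$, bounded Stein solutions turn out to be necessary for the total
variation bound in the case of the two unscaled informations. For the scaled information
they are not necessary, and neither is a Poincar\'e inequality. For log-concave $p$ with
support $\N$, the scaled and the backward information each dominate the relative entropy
if and only if $p(n+1)/p(n)=O((n\log n)^{-1/2})$. For a Poisson target of mean $\lambda$,
the discrete Fisher information dominates the relative entropy, with best constant of
order $\log(1+1/\lambda)$.
\end{abstract}

\section{Foreword and notation}\label{sec:foreword}

The aim of this paper is to decide for which targets $p$ a discrete Fisher information
distance controls the distance from $q$ to $p$, uniformly in $q$. Ley and Swan \cite{LS12}
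derive such functionals from two Stein characterizations, and remark that their
construction extends from the Poisson law to other well-behaved distributions. Their
forward score, their backward score\footnote{Up to a constant factor, and under the
assumption made in \cite[Section 3]{LS12} that $\tilde p(x+1)/p(x)$ is constant.} and the
rescaled forward score lead to
\begin{gather*}
\J_1(p,q)=\E_q\Big[\Big(\frac{q(X+1)}{q(X)}-\frac{p(X+1)}{p(X)}\Big)^2\Big],\qquad
\J_2(p,q)=\E_q\Big[\Big(\frac{q(X-1)}{q(X)}-\frac{p(X-1)}{p(X)}\Big)^2\Big],\\
\Js(p,q)=\E_q\Big[\Big(\frac{q(X+1)\,p(X)}{q(X)\,p(X+1)}-1\Big)^2\Big];
\end{gather*}
see also \cite{LS13}. For $p=Po(\lambda)$, the functional $\mathcal K_1=\lambda\Js$ is the
scaled Fisher information of \cite{KHJ05}, and $\mathcal K_2=\lambda^2\J_2$ is the
discrete Fisher information of \cite{JM87,BJKM10}. The method of \cite{LS12,LS13} bounds
the total variation distance whenever the solutions of the Stein equation are bounded. It
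does not tell whether this condition is needed, or when the relative entropy is controlled
too. Theorem~\ref{theo:main} gives the best constants up to absolute factors for every
target on an interval of $\Z$. Theorem~\ref{theo:N} deduces a classification of the targets
with support $\N$, and Theorem~\ref{theo:poisson} treats the Poisson law.

The closest earlier results that we know of are the following. The entropy bound for $\Js$
is the modified logarithmic Sobolev inequality which Bobkov and Ledoux \cite{BL98} proved
for the Poisson law. Johnson \cite{J17}, building on \cite{CDP09}, extended it to targets
for which the increments of $p(n-1)/p(n)$ are bounded below by a positive constant.
Polaczyk \cite{P23} gave a sufficient condition and a closely related necessary condition
for a family of symmetric variants. For the Dirichlet form of $\sqrt{q/p}$, two-sided
criteria are classical \cite{Mu72,BG99a,Mi99,BR03}, and the total variation bound is tied
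to the Poincar\'e inequality \cite{GLWY09}.

Throughout, $S\subset\Z$ is an interval, finite or not, with at least two points. We call
probability mass functions densities. The target $p$ is positive on $S$, and $q$ ranges
over the densities on $S$. A \emph{mean} is a function $M:[0,\infty)^2\to[0,\infty)$ which
is nondecreasing in each variable, homogeneous of degree one, and such that $M(1,1)=1$.
Thus $u\wedge v\le M(u,v)\le u\vee v$. Given a mean and weights $w(x)>0$, we set, for
$f:S\to[0,\infty)$,
\begin{equation}\label{eq:energy}
\EE(f):=\sum_{x:\ x,\,x+1\in S}w(x)\,\frac{(f(x+1)-f(x))^2}{M(f(x),f(x+1))},
\qquad \J(p,q):=\EE(q/p),
\end{equation}
with $0/0=0$ and $t/0=\infty$ for $t>0$. When $p$ and $q$ have support $\N$, the three
functionals above correspond to
\begin{equation}\label{eq:table}
\begin{array}{c|ccc}
 &\J_1&\J_2&\Js\\ \hline
w(x)&p(x+1)^2/p(x)&p(x)^2/p(x+1)&p(x)\\
M(u,v)&u&v&u
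\end{array}
\end{equation}
and in all other cases we define them by \eqref{eq:energy} and \eqref{eq:table}. Other
means give the Dirichlet form of $\sqrt f$ or the entropy production of a birth and death
chain. We allow them because the proofs are unchanged, but our subject is the one-sided
means in \eqref{eq:table}.

Let $\|p-q\|_{TV}=\frac12\sum|p-q|$, $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ and
$D(q\|p)=\sum q\log(q/p)$. We write $C_{TV}$, $C_H$ and $C_D$ for the smallest constants,
possibly infinite, such that for all $q$
\[
\|p-q\|_{TV}^2\le C_{TV}\,\J(p,q),\qquad d_H^2(p,q)\le C_H\,\J(p,q),\qquad
D(q\|p)\le C_D\,\J(p,q).
\]
The usual comparisons between these distances give $C_{TV}\le C_H\le C_D$. The constants
do not change if only positive $q$ are allowed, since replacing $q$ by
$(q+\eta p)/(1+\eta)$ does not increase $\J$.

We fix a median $m$ of $p$, so that $\{x<m\}$ and $\{x>m\}$ both have mass at most $1/2$.
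For $n\ne m$, let $n'$ be the neighbour of $n$ in the direction of $m$, let
$c_n:=w(n\wedge n')$, and let $\nabla f(n):=f(n)-f(n')$. Denote by $\langle m,n]$ the set
of integers between $m$ and $n$, with $m$ excluded and $n$ included. Put
\[
R(n):=\sum_{k\in\langle m,n]}\frac1{c_k},\qquad
T(n):=\sum_{x\ge n}p(x)\ \ (n>m),\qquad T(n):=\sum_{x\le n}p(x)\ \ (n<m).
\]
Note that $T(n)\le1/2$. If $V(m)=0$ and $\nabla V\ge0$, then
\begin{equation}\label{eq:parts}
\E_p[V]=\sum_{n\ne m}T(n)\nabla V(n).
\end{equation}
A function $F$ on $S$ is called \emph{outward} if $F>0$ and $\nabla F\ge0$.

Finally, let $\Psi(u,v):=v\log(v/u)-v+u=\int_u^v\log(t/u)\,dt$ and
$\Ent(f):=\min_{z>0}\E_p[\Psi(z,f)]$. The minimum is attained at $z=\E_p[f]$, and
$\Ent(q/p)=D(q\|p)$. We shall use the elementary bounds $\Psi(u,v)\le(v-u)^2/u$ and
\begin{equation}\label{eq:psi}
\frac{(v-u)^2}{4u}\le\Psi(u,v)\le\frac{(v-u)^2}{2u}\quad(u\le v\le2u),\qquad
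y-1+e^{-y}\ge\frac{y^2}{2+y}\quad(y\ge0).
\end{equation}

\section{A first criterion}\label{sec:first}

The classical criteria compare the mass of a tail with the energy needed to climb from $0$
at the median to $1$ on that tail. For a one-sided mean this energy may be infinite, so we
start the climb at a positive level. Let $\mathcal G_n$ be the set of outward functions $g$
such that $g(n)=1$ and $\nabla g=0$ outside $\langle m,n]$. For $n\ne m$ and
$0<\varepsilon\le1$, define
\[
\Cp(n,\varepsilon):=\inf\{\EE(g):\ g\in\mathcal G_n,\ g(m)\le\varepsilon\}.
\]
This is nonincreasing in $\varepsilon$, and
\begin{equation}\label{eq:capR}
\frac{(1-\varepsilon)^2}{R(n)}\le\Cp(n,\varepsilon)\le
\frac{(1-\varepsilon)^2}{\varepsilon R(n)}.
\end{equation}
The lower bound follows from $g\le1$ and the Cauchy--Schwarz inequality. For the upper
bound, take $g(m)=\varepsilon$ and $\nabla g(k)=(1-\varepsilon)/(c_kR(n))$ on
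$\langle m,n]$.

\begin{theorem}[Best constants]\label{theo:main}
Let $p$ be a positive density on an interval $S\subset\Z$, and let $\J$ be given by
\eqref{eq:energy}, with any mean and any positive weights. Put
\begin{gather*}
B_{TV}:=\sup_{n\ne m}\frac{T(n)}{\Cp(n,T(n))},\qquad B_H:=\sup_{n\ne m}T(n)R(n),\\
B_D:=\sup_{n\ne m}\ \sup_{T(n)\le\varepsilon\le1/2}
\frac{T(n)\log(1/\varepsilon)}{\Cp(n,\varepsilon)}.
\end{gather*}
Then
\[
\frac{B_{TV}}{24}\le C_{TV}\le20\,B_{TV},\qquad
\frac{B_H}{8}\le C_H\le8\,B_H,\qquad
\frac{B_D}{24}\le C_D\le143\,B_D .
\]
\end{theorem}

By \eqref{eq:capR}, $1/R(n)$ is comparable to $\Cp(n,1/2)$. Total variation is therefore
governed by the starting level $T(n)$, the Hellinger distance by the level $1/2$, and the
entropy by all the levels in between.

The Hellinger statement is a form of the classical criterion for the Poincar\'e inequality,
and is included for comparison. It rests on the discrete Hardy inequality
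\cite{Mu72,Mi99}, which states that
$\E_p[(u-u(m))^2]\le4B_H\sum_{n\ne m}c_n(\nabla u(n))^2$ for every real function $u$ on
$S$. Since $(\sqrt u-\sqrt v)^2\le(u-v)^2/M(u,v)$, it implies
\begin{equation}\label{eq:hardy}
\E_p\big[(\sqrt f-\sqrt{f(m)})^2\big]\le4B_H\,\EE(f).
\end{equation}

For the other two statements we need an analogue of Maz'ya's capacitary inequality
\cite{Ma85}. The usual proof cuts a function into slices which start from $0$, and here
such slices may have infinite energy. Instead we multiply all the relative increments of
the function by a common factor.

\begin{lemma}[Capacitary inequality]\label{lem:cap}
Let $F$ be outward and let $s>0$. There are numbers $0<\varepsilon_n\le F(m)/F(n)$ such
that
\[
\sum_{n\ne m}\varepsilon_n\nabla F(n)\le\frac{2F(m)}s,\qquad
\sum_{n\ne m}\Cp(n,\varepsilon_n)\nabla F(n)\le\frac{(1+s)^2}{s}\,\EE(F).
\]
\end{lemma}

\begin{proof}
Define $h(m):=1$, $h(n):=h(n')\,(1+s\nabla F(n)/F(n))$, and $G:=hF$. Then $h\ge1$ and
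\begin{equation}\label{eq:G}
\nabla G(n)=(1+s)h(n')\nabla F(n),\qquad
\frac{\nabla F(n)}{G(n)}=\frac1s\Big(\frac1{h(n')}-\frac1{h(n)}\Big).
\end{equation}
Write $e_k(\cdot)$ for the term of $\EE(\cdot)$ which belongs to the edge $\{k',k\}$. At
both ends of this edge we have $G\ge h(k')F$. The first identity in \eqref{eq:G} and the
properties of $M$ thus give
\[
e_k(G)\le(1+s)^2h(k')e_k(F).
\]
Put $\varepsilon_n:=F(m)/G(n)$. The function equal to $G/G(n)$ from $m$ to $n$, and
extended by constants, lies in $\mathcal G_n$ and takes the value $\varepsilon_n$ at $m$.
Hence
\begin{equation}\label{eq:capG}
\Cp(n,\varepsilon_n)\le\frac{(1+s)^2}{G(n)}\sum_{k\in\langle m,n]}h(k')e_k(F).
\end{equation}
The second identity in \eqref{eq:G} telescopes, so that for each $k\ne m$
\begin{equation}\label{eq:tele}
\sum_{n:\ k\in\langle m,n]}\frac{\nabla F(n)}{G(n)}\le\frac1{s\,h(k')}.
\end{equation}
The first claim follows from \eqref{eq:tele} with $k=m\pm1$. For the second, multiply
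\eqref{eq:capG} by $\nabla F(n)$, sum over $n$, exchange the sums and use \eqref{eq:tele}.
\end{proof}

An arbitrary $f\ge0$ can be replaced by an outward function as follows. For $z>0$ with
$z\ge f(m)$, put
\begin{equation}\label{eq:rearr}
V(n):=\sum_{k\in\langle m,n]}|\nabla f(k)|,\qquad N:=\E_p[V],\qquad F:=z+V,
\end{equation}
where $V(m)=0$. Then $|f-f(m)|\le V$, $F\ge f$ and $\nabla F=|\nabla f|$. Since $M$ is
nondecreasing, $\EE(F)\le\EE(f)$.

\begin{lemma}\label{lem:red}
Suppose that $\E_p[\Psi(F(m),F)]\le C\,\EE(F)$ for every bounded outward $F$ satisfying
\begin{equation}\label{eq:markov}
T(n)F(n)\le F(m)\quad\text{for all }n\ne m.
\end{equation}
Then $C_D\le11\,C$.
\end{lemma}

\begin{proof}
First let $f\ge0$ be nonzero, with $\nabla f$ finitely supported. Use \eqref{eq:rearr} with
$z:=f(m)\vee2N$, which is positive. Then $F$ is bounded. Since $T(n)V(n)\le N\le z/2$ and
$T(n)\le1/2$, it satisfies \eqref{eq:markov}. Let $W:=\E_p[\Psi(z,F)]$. At points where
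$f\ge z$ we have $\Psi(z,f)\le\Psi(z,F)$. For the remaining points we distinguish two cases.

If $z=f(m)$, then $F\ge2z-f$. At points where $f<z$, \eqref{eq:psi} therefore gives
\[
\Psi(z,f)\le(z-f)^2/z\le4\Psi(z,2z-f)\le4\Psi(z,F),
\]
and so $\Ent(f)\le4W$.

If $z=2N$, we use $\Psi(z,f)\le z$ at points where $f<z$. Jensen's inequality gives
$W\ge\Psi(z,3z/2)\ge z/10$, and so $\Ent(f)\le z+W\le11W$.

In both cases $\Ent(f)\le11C\,\EE(f)$. Now let $f=q/p$ for an arbitrary density $q$. Let
$f_j$ be equal to $f$ on $I_j:=S\cap[m-j,m+j]$ and be extended by constants. Then
$\EE(f_j)\le\EE(f)$ and, as $j\to\infty$,
\[
\Ent(f_j)\ge\min_{z>0}\sum_{I_j}p\,\Psi(z,f)
=\sum_{I_j}q\log f-q(I_j)\log\frac{q(I_j)}{p(I_j)}\longrightarrow D(q\|p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
\emph{Total variation, upper bound.} For later use we prove a little more: if $K\ge1$ and
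\begin{equation}\label{eq:hyp}
T(n)\le K\varepsilon+B\,\Cp(n,\varepsilon)\quad\text{for all }n\ne m\text{ and }
0<\varepsilon\le1,
\end{equation}
then $C_{TV}\le20KB$. Condition \eqref{eq:hyp} holds with $K=1$ and $B=B_{TV}$, as one sees
by considering $\varepsilon\ge T(n)$ and $\varepsilon<T(n)$ separately.

Let $f=q/p$, with $\J:=\J(p,q)<\infty$ and $d:=\|p-q\|_{TV}>0$. Apply Lemma~\ref{lem:cap}
to the function $F$ of \eqref{eq:rearr}, use \eqref{eq:parts} and \eqref{eq:hyp}, and let
$z$ decrease to $f(m)$. This gives
\[
sN\le2Kf(m)+(1+s)^2B\J .
\]
In particular $N<\infty$. Moreover $|f(m)-1|\le N$, and hence $d=\frac12\E_p|f-1|\le N$.
For $s>2K$ it follows that
\[
(s-2K)\,d\le2K+(1+s)^2B\J .
\]
Choose $s=K(2+7/d)$. Since $d\le1\le K$, we have $1+s\le10K/d$, and we obtain
$d^2\le20KB\J$.

\smallskip
\emph{Total variation, lower bound.} Fix $n\ne m$ and write $T=T(n)$. For
$g\in\mathcal G_n$, put $Z:=\E_p[g]$ and $q:=gp/Z$, so that $\J(p,q)=\EE(g)/Z$. The function
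$g$ equals $1$ on a set of mass at least $T$, and equals $g(m)$ on a set of mass at least
$1/2$. Suppose that $g(m)\le T$, and let $y:=Z-g(m)$. Then $y\ge T(1-g(m))\ge T/2$, so that
$Z\le3y$. Also $\|p-q\|_{TV}\ge y/(2Z)$. Therefore
\[
C_{TV}\,\EE(g)\ge\frac{y^2}{4Z}\ge\frac y{12}\ge\frac T{24}.
\]

\smallskip
\emph{Hellinger distance.} With $f=q/p$ we have
$d_H^2=2(1-\E_p\sqrt f)\le2\operatorname{Var}_p(\sqrt f)$, which is at most $8B_H\EE(f)$ by
\eqref{eq:hardy}. Conversely, let $u(m)=0$, with $\nabla u(k)=1/(c_kR(n))$ on
$\langle m,n]$ and $\nabla u=0$ elsewhere. As $u$ vanishes on a set of mass at least $1/2$,
we have $\operatorname{Var}_p(u)\ge\frac12\E_p[u^2]\ge T(n)/2$. For
$q=(1+\eta(u-\E_p[u]))p$ and $\eta\to0$,
\[
d_H^2(p,q)\sim\eta^2\operatorname{Var}_p(u)/4,\qquad\J(p,q)\sim\eta^2/R(n).
\]
Hence $C_H\ge T(n)R(n)/8$.

\smallskip
\emph{Entropy, upper bound.} Let $F$ be as in Lemma~\ref{lem:red}, and put $z:=F(m)$. We
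split
\[
\Psi(z,F)=\Psi(z,F\wedge2z)+\int_{2z}^{F\vee2z}\log(t/z)\,dt .
\]
By \eqref{eq:psi}, the first term is at most $3(\sqrt F-\sqrt z)^2$. By \eqref{eq:hardy},
its expectation is at most $12B_H\EE(F)$. This is at most $9B_D\EE(F)$, because
\eqref{eq:capR} with $\varepsilon=1/2$ gives $B_D\ge(2\log2)B_H$.

By \eqref{eq:parts}, the expectation of the second term is at most
\[
\sum_{n:\ F(n)>2z}T(n)\log\frac{F(n)}z\ \nabla F(n).
\]
For these $n$, \eqref{eq:markov} shows that $T(n)\le z/F(n)\le1/2$. With the numbers
$\varepsilon_n$ given by Lemma~\ref{lem:cap} for $s=1$, we thus have
\[
T(n)\log\frac{F(n)}z\le B_D\,\Cp\Big(n,\frac z{F(n)}\Big)\le B_D\,\Cp(n,\varepsilon_n),
\]
and the sum is at most $4B_D\EE(F)$. Lemma~\ref{lem:red} now applies with $C=13B_D$.

\smallskip
\emph{Entropy, lower bound.} Let $T=T(n)\le\varepsilon\le1/2$, and let $g\in\mathcal G_n$
with $g(m)\le\varepsilon$. Put $Z:=\E_p[g]$ and $t:=\frac12\log(1/\varepsilon)$, so that
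$t>1/3$. If $Z\le e^{-t}$, then by \eqref{eq:psi}
\[
\Ent(g)\ge T\,\Psi(Z,1)\ge T(t-1+e^{-t})\ge Tt/7 .
\]
If $Z>e^{-t}$, then
\[
\Ent(g)\ge\tfrac12\Psi(Z,g(m))\ge\tfrac12\Psi(e^{-t},e^{-2t})
=\tfrac12\varepsilon(e^t-1-t)\ge Tt/12 .
\]
In both cases $C_D\,\EE(g)\ge\Ent(g)\ge T\log(1/\varepsilon)/24$.
\end{proof}

\section{A second criterion}\label{sec:second}

The capacities are defined by a minimization over paths, but their Legendre transforms can
be computed one edge at a time. For $\alpha>0$, put $\Gamma_m(\alpha):=\alpha$ and
\[
\Gamma_n(\alpha):=\inf_{g\in\mathcal G_n}\{\alpha g(m)+\EE(g)\}
=\inf_{0<\varepsilon\le1}\{\alpha\varepsilon+\Cp(n,\varepsilon)\}\qquad(n\ne m).
\]
Fixing $t=g(n-1)$ and using homogeneity, we find for $n>m$ that
\[
\Gamma_n=\inf_{0<t\le1}\Big\{t\,\Gamma_{n-1}+c_n\frac{(1-t)^2}{M(t,1)}\Big\}.
\]
For $n<m$ the same holds with $\Gamma_{n+1}$ and $M(1,t)$. When $M(u,v)=u$ and $n>m$, the
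infimum equals $2\sqrt{c_n(c_n+\Gamma_{n-1})}-2c_n$. In other words, $\Gamma_n$ is the
positive root of
\begin{equation}\label{eq:riccati}
\Gamma_{n-1}=\Gamma_n+\frac{\Gamma_n^2}{4c_n}.
\end{equation}
The right-hand side increases with $\Gamma_n$, which has two consequences. The first is
\begin{equation}\label{eq:twosided}
\tfrac23\min\big(\Gamma_{n-1},\sqrt{c_n\Gamma_{n-1}}\big)\le\Gamma_n\le
2\sqrt{c_n\Gamma_{n-1}} .
\end{equation}
The second is a comparison principle. If $n_0\ge m$ and positive numbers $\gamma_n$ satisfy
\begin{equation}\label{eq:sub}
\gamma_{n_0}\le\Gamma_{n_0},\qquad
\gamma_{n-1}\ge\gamma_n+\frac{\gamma_n^2}{4c_n}\quad(n>n_0),
\end{equation}
then $\gamma_n\le\Gamma_n$ for all $n\ge n_0$.

\begin{theorem}[Recursive criterion]\label{theo:rec}
In the setting of Theorem~\ref{theo:main},
\begin{enumerate}[(1)]
\item $C_{TV}<\infty$ if and only if $\sup_{n\ne m}T(n)/\Gamma_n(1)<\infty$;
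\item $C_D<\infty$ if and only if
\begin{equation}\label{eq:recD}
\sup_{0<\alpha\le1}\ \sup_{n\ne m}\ \frac{T(n)\log(1+\alpha/T(n))}{\Gamma_n(\alpha)}<\infty .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(1) If $C_{TV}<\infty$, then $B_{TV}<\infty$, and \eqref{eq:hyp} with $K=1$ gives
$T(n)\le(1\vee B_{TV})\Gamma_n(1)$. Conversely, if $T(n)\le K\Gamma_n(1)$ for all $n\neq m$
and some $K\ge1$, then \eqref{eq:hyp} holds with $B=K$.

(2) Write $T=T(n)$. Suppose that $C_D<\infty$, so that $B_D<\infty$. For $0<\alpha\le1$,
put $v:=\alpha/T$ and $\varepsilon:=\frac12\wedge v^{-1/2}$, and note that
$\varepsilon\ge T$. Let $g\in\mathcal G_n$. If $g(m)>\varepsilon$, then
\[
\alpha g(m)\ge T\min(v/2,\sqrt v)\ge\tfrac12T\log(1+v).
\]
Otherwise $B_D\,\EE(g)\ge T\log(1/\varepsilon)\ge\frac14T\log(1+v)$. This proves
\eqref{eq:recD}.

Conversely, let the supremum in \eqref{eq:recD} be $1/\kappa<\infty$. For
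$T\le\varepsilon\le1/2$, the choice $\alpha=T/\sqrt\varepsilon\le1$ gives
\[
\Cp(n,\varepsilon)\ge\Gamma_n(\alpha)-\alpha\varepsilon
\ge T\Big(\frac\kappa2\log\frac1\varepsilon-\sqrt\varepsilon\Big).
\]
There is $\varepsilon_0\in(0,1/2]$, depending only on $\kappa$, such that the last
expression is at least $\frac\kappa4T\log(1/\varepsilon)$ when $\varepsilon\le\varepsilon_0$.
If $T\le\varepsilon_0\le\varepsilon\le1/2$, then \eqref{eq:capR} gives
$\Cp(n,\varepsilon)\ge\varepsilon_0\Cp(n,\varepsilon_0)/4$. The indices with
$T(n)\le\varepsilon_0$ therefore make a bounded contribution to $B_D$. There are finitely
many other indices, and each contributes at most $4T(n)R(n)\log(1/T(n))$. Hence
$B_D<\infty$.
\end{proof}

For the two one-sided means there is also a sufficient condition which involves no
recursion. Its proof adapts the familiar passage from an isoperimetric to a logarithmic
Sobolev inequality by way of the Cauchy--Schwarz inequality (see, e.g., \cite{L94}).

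\begin{proposition}\label{prop:suff}
Let $M(u,v)=u$ or $M(u,v)=v$. For $n\ne m$, let $n^*\in\{n',n\}$ be the point such that the
edge $\{n',n\}$ has denominator $f(n^*)$ in \eqref{eq:energy}. Suppose that $K,K'\ge0$ are
such that, for all $n\ne m$,
\begin{equation}\label{eq:suff}
T(n)^2\Big(2+\log\frac1{T(n)}\Big)\le Kc_n\,p(n^*),
\qquad\text{and}\qquad T(n)\le K'c_n\ \text{ if }n^*=n'.
\end{equation}
Then $C_D\le11(K+2K')$.
\end{proposition}

\begin{proof}
Let $F$ be as in Lemma~\ref{lem:red}. Put $z:=F(m)$, $y:=\log(F/z)$ and
$W:=\E_p[\Psi(z,F)]<\infty$. By convexity, the increment $\Psi(z,F(n))-\Psi(z,F(n'))$ is at
most $y(n)\nabla F(n)$. It is also equal to
\[
y(n')\nabla F(n)+\Psi(F(n'),F(n))\le y(n')\nabla F(n)+\frac{(\nabla F(n))^2}{F(n')}.
\]
Use the first bound when $n^*=n$ and the second when $n^*=n'$. By \eqref{eq:parts} and the
Cauchy--Schwarz inequality,
\[
W\le K'\EE(F)+\EE(F)^{1/2}
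\Big(\sum_{n\ne m}\frac{T(n)^2}{c_n}F(n^*)\,y(n^*)^2\Big)^{1/2}.
\]
By \eqref{eq:markov} we have $0\le y(n^*)\le y(n)\le\log(1/T(n))$, and the map
$n\mapsto n^*$ is injective. By \eqref{eq:suff} and \eqref{eq:psi}, the last sum is
therefore at most
\[
K\,\E_p\Big[\frac{Fy^2}{2+y}\Big]\le K\,\E_p[F(y-1+e^{-y})]=KW .
\]
Hence $W\le K'\EE(F)+\frac12K\EE(F)+\frac12W$, and Lemma~\ref{lem:red} applies with
$C=K+2K'$.
\end{proof}

\section{Applications to targets on $\N$}\label{sec:N}

We return to the three functionals in \eqref{eq:table}, with $S=\N$. Put
\[
\bar P(n):=\sum_{x\ge n}p(x),\qquad\sigma:=\sup_{n\ge0}\frac{\bar P(n)}{p(n)},\qquad
\ell(n):=\frac{p(n-1)}{p(n)} .
\]
The density $p$ is log-concave when $\ell$ is nondecreasing. The Stein solution used in
\cite{LS12} is $n\mapsto p(n)^{-1}\sum_{k<n}(l(k)-\E_p[l])p(k)$. Its largest absolute value
at $n$, over test functions $0\le l\le1$, is $\bar P(n)(1-\bar P(n))/p(n)$. Thus
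$\sigma<\infty$ means exactly that these solutions are uniformly bounded. We shall also
need the condition
\begin{equation}\label{eq:star}
\sup_{n\ge1}\Big(\frac{p(n)}{p(n-1)}\Big)^2\log\frac1{p(n)}<\infty .
\end{equation}

\begin{theorem}[Classification]\label{theo:N}
Let $p$ have support $\N$. Each entry of the following table is a necessary and sufficient
condition.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
 &C_{TV}<\infty&C_H<\infty&C_D<\infty\\ \hline
\J_1&\sigma<\infty&\sigma<\infty\text{ and }\sup_n\ell(n)<\infty&\text{never}\\
\J_2&\sigma<\infty&\sigma<\infty&\text{\eqref{eq:star}}\\
\Js&\sup_{n>m}\bar P(n)/\Gamma_n(1)<\infty&\sigma<\infty&\text{\eqref{eq:recD}}
\end{array}
\]
In the last row, $\Gamma_n$ is given for $n>m$ by \eqref{eq:riccati} with $c_n=p(n-1)$.
Moreover, \eqref{eq:star} implies that $C_D<\infty$ for $\Js$. If $p$ is log-concave, then,
for each of $\J_2$ and $\Js$,
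\begin{equation}\label{eq:lc}
C_D<\infty\quad\Longleftrightarrow\quad
\frac{p(n+1)}{p(n)}=O\Big(\frac1{\sqrt{n\log n}}\Big).
\end{equation}
\end{theorem}

The sufficiency of $\sigma<\infty$ in the first column is what the method of
\cite{LS12,LS13} provides. The Hellinger entry for $\Js$ amounts to the known description
of the laws satisfying a discrete Poincar\'e inequality \cite{BG99b}.

\begin{proof}
The finitely many $n<m$ do not affect the finiteness of any of our criteria, so we consider
only $n>m$, where $T(n)=\bar P(n)$. The ratio $T(n)/c_n$ equals
\[
\ell(n)\frac{T(n)}{p(n)}\ \text{ for }\J_1,\qquad
\frac{T(n)p(n)}{p(n-1)^2}\ \text{ for }\J_2,\qquad
\frac{\bar P(n-1)}{p(n-1)}-1\ \text{ for }\Js .
\]
If $B_H<\infty$, this ratio is bounded. The converse holds when $\sigma<\infty$: then
$T(k+1)\le(1-1/\sigma)T(k)$, so that $\sum_{m<k\le n}1/T(k)\le\sigma/T(n)$. This gives the
Hellinger entry for $\Js$. It also shows that, when $\sigma<\infty$, $C_H$ is finite for
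$\J_2$ (the ratio being at most $\sigma^2$), and is finite for $\J_1$ exactly when $\ell$
is bounded. Since $C_{TV}\le C_H$, the rest of the middle column will follow from the first
column.

\smallskip
\emph{The functional $\J_1$.} Here $c_n=p(n)^2/p(n-1)$. By \eqref{eq:twosided}, the numbers
$\rho_n:=\Gamma_n(1)/p(n)$ satisfy $\rho_n\le2\sqrt{\rho_{n-1}}$, so they are bounded.
Theorem~\ref{theo:rec} then shows that $C_{TV}<\infty$ forces $\sigma<\infty$. It also
shows that $C_D=\infty$, because the ratio in \eqref{eq:recD} at $\alpha=1$ is at least
$\log(1+1/T(n))/\rho_n$. If $\sigma<\infty$, then $\gamma_n=\bar P(n)/\sigma^2$ satisfies
\eqref{eq:sub} with $n_0=m$ and $\alpha=1$, and so $C_{TV}<\infty$.

\smallskip
\emph{Necessary conditions for $\J_2$.} Here $c_n=p(n-1)^2/p(n)$ and $M(u,v)=v$. A single
jump from $\varepsilon$ to $1$ at $n$ shows that $\Cp(n,\varepsilon)\le c_n$.

If $C_{TV}<\infty$, Theorem~\ref{theo:main} therefore gives $T(n)\le Kc_n$ for some $K$. In
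terms of $\tau_n:=T(n)/p(n-1)$, this reads
\[
\tau_n^2\le K(1+\tau_{n+1}).
\]
If $\tau_n\ge3K+1$, then $\tau_{n+1}\ge3\tau_n-1\ge2\tau_n$, and by induction
$\sum_k1/\tau_k<\infty$. As $T(k)/T(k+1)=1+1/\tau_{k+1}$, this contradicts $T(k)\to0$. Hence
$(\tau_n)$ is bounded, that is, $\sigma<\infty$.

If $C_D<\infty$, Theorem~\ref{theo:main} with $\varepsilon=T(n)$ gives
$T(n)\log(1/T(n))\le Kc_n=K\ell(n)^2p(n)$ for some $K$. Hence
$\log(1/T(n))\le K\ell(n)^2$. It follows that $\ell(n)\to\infty$, so $T(n)\sim p(n)$, and
\eqref{eq:star} holds.

\smallskip
\emph{Sufficiency of \eqref{eq:star}.} Under \eqref{eq:star} we again have
$\ell(n)\to\infty$ and $T(n)\sim p(n)$. For both $\J_2$ and $\Js$, the ratio $T(n)/c_n$ is
bounded and $c_np(n^*)=p(n-1)^2$. Proposition~\ref{prop:suff} therefore applies.

\smallskip
\emph{The functional $\Js$.} The two remaining entries of the table are
Theorem~\ref{theo:rec}. For $\rho_n:=\Gamma_n(\alpha)/p(n)$, the bounds \eqref{eq:twosided}
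become
\begin{equation}\label{eq:rho}
\tfrac23\,\ell(n)\min(\rho_{n-1},\sqrt{\rho_{n-1}})\le\rho_n\le2\ell(n)\sqrt{\rho_{n-1}} .
\end{equation}
Let $p$ be log-concave and take $\alpha=1$. Choose $K\ge4$ with
$\rho_{m+1}\le K\ell(m+1)^2$. Since $\ell$ is nondecreasing, induction gives
$\rho_n\le K\ell(n)^2$ for all $n>m$. The function $t\mapsto t\log(1+1/t)$ is increasing
and $p(n)\le T(n)$. Hence \eqref{eq:recD} implies $\log(1+1/p(n))=O(\rho_n)$, and
\eqref{eq:star} follows.

\smallskip
\emph{Proof of \eqref{eq:lc}.} It remains to show that, for log-concave $p$,
\eqref{eq:star} is equivalent to $\liminf\ell(n)^2/(n\log n)>0$. We use the identity
\[
\log\frac1{p(n)}=\log\frac1{p(0)}+\sum_{k=1}^n\log\ell(k).
\]
Under \eqref{eq:star} we have $\ell(n)\to\infty$, so the right-hand side eventually exceeds
$n$, and $\liminf\ell(n)^2/n>0$. Inserting this in the identity gives
$\log(1/p(n))\ge\frac13n\log n$ for large $n$, and a second use of \eqref{eq:star} gives
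the claim. Conversely, suppose that $\ell(n)^2\ge\kappa n\log n$ for large $n$, with
$\kappa>0$. As $t^2/\log t$ increases for $t\ge2$, we get $\ell(n)^2\ge\kappa n\log\ell(n)$
for large $n$. By log-concavity $\sum_{k\le n}\log\ell(k)\le n\log\ell(n)$, and
\eqref{eq:star} follows.
\end{proof}

\begin{example}[Conway--Maxwell--Poisson laws]
Let $p(n)$ be proportional to $\lambda^n/(n!)^\nu$, with $\lambda,\nu>0$. Then
$\ell(n)=n^\nu/\lambda$. All three functionals dominate the squared total variation
distance, while $\J_1$ does not dominate $d_H^2$. Each of $\J_2$ and $\Js$ dominates the
relative entropy if and only if $\nu>1/2$. The condition of \cite{J17} covers $\Js$ for
$\nu\ge1$. The threshold $1/2$ already appears in \cite{P23}, for the larger energy in
which $1/f(x)$ is replaced by $1/f(x)+1/f(x+1)$.
\end{example}

The next three examples concern $\Js$. They explain why the last row of the table has a
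different form from the other two.

\begin{example}[Unbounded Stein solutions]\label{ex:stein}
Let $p(2k)$ be proportional to $1/k!$, and let $p(2k+1)=p(2k)/(k+1)^2$. Then
$p(2k+2)/p(2k+1)=k+1$, so $\sigma=\infty$ and $C_H=\infty$. The Poincar\'e inequality
$\operatorname{Var}_p(u)\le C\sum_xp(x)(u(x+1)-u(x))^2$ fails for every $C$, as indicators
of half-lines show. Nevertheless $C_{TV}<\infty$. To see this, put
$\gamma_{2k}:=2\kappa p(2k)$ and $\gamma_{2k+1}:=\kappa p(2k)$. The recursive inequalities
in \eqref{eq:sub} reduce to
\[
2\kappa\ge\kappa+\frac{\kappa^2}4,\qquad\kappa\ge\frac{2\kappa}{k+1}+\kappa^2,
\]
which hold for $k\ge3$ and $\kappa\le1/2$. Take $n_0=6\vee m$, and $\kappa\le 1/2$ so small
that $\gamma_{n_0}\le\Gamma_{n_0}(1)$. Since $\bar P(2k+1)\le\bar P(2k)\le2e\,p(2k)$, the
ratio $\bar P(n)/\Gamma_n(1)$ is bounded.
\end{example}

\begin{example}[Entropy bound without \eqref{eq:star}]
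Let $\ell(n)=e^n$ for even $n$ and $\ell(n)=2$ for odd $n$, so that \eqref{eq:star} fails.
Here $m=0$, $T(n)\le2p(n)$ and $R(n)\le1/p(n)$. Let $0<\alpha\le1$ and
$v_n:=\alpha/p(n)$. By \eqref{eq:capR},
$\Gamma_n(\alpha)\ge\min(\alpha/2,1/(4R(n)))$, and so $\rho_n\ge\frac14\min(v_n,1)$. For
even $n\geq 2$, \eqref{eq:rho} then gives
\[
\rho_n\ge\tfrac16\min(v_n,e^n),\qquad\rho_{n+1}\ge\min(\rho_n,\sqrt{\rho_n}).
\]
Both numbers are thus at least $\frac16\min(v_n,\sqrt{v_n},e^{n/2})$. Since $v_{n+1}=2v_n$
and $\log(1+2v_n)=O(n^2)$ uniformly in $\alpha$, condition \eqref{eq:recD} holds. For this
target $\Js$ dominates the relative entropy and $\J_2$ does not.
\end{example}

\begin{example}[The supremum over $\alpha$ is needed]
Let $\ell(k^2)=\exp(5^k)$ for $k\ge1$, and $\ell(n)=2$ for all other $n$. Then $m=0$ and
$\sigma\le2$, so $C_H<\infty$. For $\alpha=1$, \eqref{eq:rho} gives $\rho_n\ge1$,
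$\rho_n\ge\sqrt{\rho_{n-1}}$ and $\rho_{k^2}\ge\frac23\exp(5^k)$. On the block
$k^2\le n\le k^2+2k$ we thus have $\rho_n\ge\frac23\exp((5/4)^k)$, whereas
$\log(1/p(n))=O(5^k)$. So the ratio in \eqref{eq:recD} is bounded at $\alpha=1$. For
$\alpha=p(k^2)$, on the other hand, $\rho_{k^2}\le1$, and \eqref{eq:rho} gives
$\rho_n\le16$ on the whole block. At $n=k^2+2k$ the ratio in \eqref{eq:recD} is then at
least $\log(1+4^k)/16$. Hence $C_D=\infty$.
\end{example}

\section{The Poisson target}\label{sec:poisson}

Let now $p=Po(\lambda)$, and let $q$ have support $\N$. The inequality
$D(q\|p)\le\mathcal K_1(p,q)$ is known from \cite{BL98,KHJ05}. For
\[
\mathcal K_2(Po(\lambda),q)=\E_q\Big[\Big(\frac{\lambda q(X-1)}{q(X)}-X\Big)^2\Big],
\]
the bounds of \cite{BJKM10,LS12} concern total variation. Theorem~\ref{theo:N} shows that
$\mathcal K_2$ controls the entropy as well, and we now determine how the constant depends
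on $\lambda$.

\begin{theorem}\label{theo:poisson}
For $\lambda>0$, let $C(\lambda)$ be the smallest constant such that
\[
D(q\|Po(\lambda))\le C(\lambda)\,\mathcal K_2(Po(\lambda),q)
\]
for all $q$ with support $\N$. Then
\[
\tfrac14\log(1+1/\lambda)\le C(\lambda)\le726\log(1+1/\lambda).
\]
\end{theorem}

\begin{proof}
For $q=Po(\lambda+1)$ we have $\mathcal K_2=1+1/(\lambda+1)\le2$. By concavity of the
logarithm,
\[
D(q\|p)=\int_\lambda^{\lambda+1}\log(t/\lambda)\,dt\ge\tfrac12\log(1+1/\lambda),
\]
and the lower bound follows.

For the upper bound we apply Proposition~\ref{prop:suff} with $M(u,v)=v$ and
$w(x)=\lambda^2p(x)^2/p(x+1)=\lambda(x+1)p(x)$. If $\{n',n\}=\{x,x+1\}$, then $n^*=x+1$ and
\[
c_np(n^*)=\lambda^2p(x)^2,\qquad T(n)=t:=\min\{\bar P(x+1),\,1-\bar P(x+1)\}.
\]

Suppose first that $\lambda\le1/2$. Then $m=0$, so $n^*=n$ for all $n$ and we may take
$K'=0$. We have $c_np(n)=n^2p(n)^2$ and $p(n)\le T(n)\le\frac43p(n)$, and
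\[
2+\log\frac1{p(n)}\le2+\lambda+n\log\frac n\lambda\le n^2\Big(3+\log\frac1\lambda\Big)
\le4n^2\log\Big(1+\frac1\lambda\Big).
\]
Thus \eqref{eq:suff} holds with $K=8\log(1+1/\lambda)$, and
$C(\lambda)\le88\log(1+1/\lambda)$.

Suppose now that $\lambda\ge1/2$. The classical bound on the solution of the Poisson Stein
equation \cite[Theorem 2.3]{E05}, applied to the indicator of $\{0,\dots,x\}$, states that
\[
\bar P(x+1)\big(1-\bar P(x+1)\big)\le\lambda p(x)\min\Big(1,\sqrt{\frac2{e\lambda}}\Big).
\]
Hence $\omega:=t/(\sqrt\lambda\,p(x))\le2\min(\sqrt\lambda,1)$. Put $\delta:=|x-\lambda|$
and $\xi:=(\delta+1)/\sqrt\lambda$. We claim that $\omega\xi\le4$. For $\delta\le1$ this
follows from $\omega\le2\sqrt\lambda$. For $\delta>1$, comparison with a geometric series
gives $\bar P(x+1)\le\lambda p(x)/\delta$ if $x>\lambda$, and
$1-\bar P(x+1)\le\lambda p(x)/\delta$ if $x<\lambda$. Thus $\omega\le\sqrt\lambda/\delta$,
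which proves the claim.

Stirling's bound $x!\le e\sqrt{x+1}\,(x/e)^x$ gives
\[
\log\frac1{\sqrt\lambda\,p(x)}\le1+\frac12\log\frac{x+1}\lambda+\Psi(\lambda,x)
\le1+\frac{\delta+1}{2\lambda}+\frac{\delta^2}\lambda\le1+\xi^2 .
\]
Consequently
\[
\frac{t^2(2+\log(1/t))}{\lambda p(x)^2}
\le\omega^2\log\frac1\omega+3\omega^2+\omega^2\xi^2\le1+12+16,
\]
and the first condition in \eqref{eq:suff} holds with $K=29/\lambda$.

If $x\le\lambda$, then $p$ is nondecreasing on $\{0,\dots,x\}$ and so $t\le(x+1)p(x)$. If
$x>\lambda$, then $t\le2\lambda p(x)\le2(x+1)p(x)$. The second condition in \eqref{eq:suff}
therefore holds with $K'=2/\lambda$. We obtain $C(\lambda)\le363/\lambda$, and it remains to
note that $1/\lambda\le2\log(1+1/\lambda)$ for $\lambda\ge1/2$.
\end{proof}

\begin{remark}
We have not tried to optimize the factor $726$. Combined with Pinsker's inequality,
Theorem~\ref{theo:poisson} does not improve the total variation constant of \cite{LS12}. What
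it adds is the control of a stronger distance, with the right order in $\lambda$.
\end{remark}

\section{Final comments}

For targets with support $\N$, the approach of \cite{LS12,LS13} misses no target when
$\J_1$ or $\J_2$ is used to bound total variation: a uniform bound exists exactly when the
Stein solutions are bounded. The scaled information $\Js$ controls total variation, and also
relative entropy, for strictly more targets than either of them. Versions of $\J_1$ and
$\J_2$ serve as loss functions for discrete statistical models \cite{MCSE22,MKBO22}, and
Theorem~\ref{theo:N} tells when a small loss on $\N$ gives a proportionally small error.

Two questions are left open. We do not know the optimal absolute factors in
Theorems~\ref{theo:main} and~\ref{theo:poisson}. Moreover, the proof of Lemma~\ref{lem:cap}
uses the fact that each tail is entered through a single edge, and we do not know whether a
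similar criterion holds for one-sided energies on trees or on $\N^d$.

\end{document}
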